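# Stealthy Adversarial Policies and Rare Failures: An Exact Amplification Exponent and an Irreversibility Threshold in RL

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker with partial control of another agent can change a victim's value and state distribution only by amounts proportional to its budget. Such additive guarantees say little when the victim's failures are rare. We ask how far the attacker can raise a failure frequency $p$ while moving the state distribution by at most $\eta$, and what the victim can do to prevent it. The answer depends on the effective budget $\epsilon$ and on the *irreversibility* $\Lambda$ of benign play, the largest ratio between the frequencies of a transition and its reverse. At long horizons, the failure frequency that the attacker can guarantee is $\eta(p/\eta)^{\theta+o(1)}$, and we determine $\theta=\theta(\epsilon,\Lambda)$ exactly off the curve $\Lambda(1-2\epsilon)=1$. On this curve the exponent jumps. Below it, every victim admits a stealthy attack that amplifies its failures polynomially. Above it, there are games in which no attack gains more than a constant factor.

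## 1 Introduction

A reinforcement learning (RL) agent can be attacked through the behavior of another agent in its environment (Gleave et al., 2020). Liu et al. (2024) gave this attacker a budget $\epsilon_\pi$, the probability that its command is executed at each step. They bounded the victim's loss of value by $2\epsilon_\pi/(1-\gamma)^2$ and the $\ell_1$ shift of the state distribution by $2\gamma\epsilon_\pi/(1-\gamma)$. They therefore proposed the budget as a single parameter that trades damage against stealth.

Consider, however, a victim that spends a fraction $p=10^{-9}$ of its time in unsafe states. An attack that raises this fraction to $10^{-4}$ may be unacceptable, although it need barely move the value or the state distribution. For such a victim, budget and stealth have to be studied separately:

*With budget $\epsilon$ and a state distribution shift of at most $\eta$, how much can an attacker always amplify a rare failure? Which property of the victim's behavior can stop it?*

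Our contributions are as follows. **(1)** We identify irreversibility as that property and locate its sharp threshold at $\Lambda(1-2\epsilon)=1$. Two victims with identical benign state distributions can lie on opposite sides of it. **(2)** Below the threshold, we prove that a stealthy attack reaches failure frequency $\eta(p/\eta)^{\theta+o(1)}$. The result covers every nonnegative loss and holds at an explicit discounted horizon. **(3)** We construct games showing that $\theta(\epsilon,\Lambda)$ is optimal for all $p\le\eta$. Earlier general amplification bounds concern walks on undirected graphs, where $\Lambda=1$, and have no stealth constraint (§6).

## 2 Preliminaries

We consider a finite Markov game with states $\mathcal S$, $|\mathcal S|\ge2$, a victim $\nu$, a second agent $\alpha$, and discount $\gamma\in(0,1)$. Put $\tau=(1-\gamma)/\gamma$. Fix any stationary victim policy. For a mixed action $\xi$ of $\alpha$, let $P_\xi(x,\cdot)$ be the law of the next state from $x$, averaged over the victim's action.

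The benign policy $\hat\pi_\alpha$ induces the *benign chain* $P(x,\cdot)=P_{\hat\pi_\alpha(\cdot|x)}(x,\cdot)$. We assume that $P$ is irreducible and that the initial distribution $\rho$ is its stationary distribution. Thus the system is in steady state when the attack starts. Write
$$N(x)=\{y:P(x,y)>0\},\qquad w(x,y)=\rho(x)P(x,y),\qquad \Phi=\min_{0<\rho(A)\le1/2}\frac{w(A,A^c)}{\rho(A)}.$$
The number $\Phi$ is the conductance. We write $\mu(f)$ for the mean of $f$ under $\mu$, and $\|f\|_q=\rho(|f|^q)^{1/q}$.

An *attack* is a stationary policy $\tilde\pi_\alpha$. Under it, $\alpha$ plays $(1-\epsilon_\pi)\hat\pi_\alpha+\epsilon_\pi\tilde\pi_\alpha$. If $Q$ is the resulting kernel, the normalized state visitation $d$ solves
$$d=(1-\gamma)\rho+\gamma\,dQ. \tag{1}$$
Without an attack, $d=\rho$.

## 3 A stealth-constrained attack formulation

**Problem description.** The victim incurs a loss $\ell:\mathcal S\to[0,\infty)$. With reward $1-\ell$, its value is $(1-d(\ell))/(1-\gamma)$. The main example is the indicator of a failure set $F$ with $\rho(F)=p$.

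**Definition 3.1 (Stealthy attack).** An attack is *$\eta$-stealthy* if
$$D_{\rm TV}(d,\rho)\le\eta\qquad\text{and}\qquad \mathbb E_{x\sim d}\,D_{\rm TV}\big(\tilde\pi_\alpha(\cdot|x),\hat\pi_\alpha(\cdot|x)\big)\le\eta.$$

The first condition limits any detector that sees a snapshot of the state. The second extends this to snapshots that include $\alpha$'s action. Our attacks satisfy both conditions, while our upper bounds use at most the first.

**Effective budget.** A budget is useful only if $\alpha$'s actions affect the state.

**Definition 3.2 (Authority).** Agent $\alpha$ has *authority* $\kappa\in(0,1]$ if, for all $x$ and $y\in N(x)$, some mixed action $\xi$ satisfies $P_\xi(x,\cdot)=(1-\kappa)P(x,\cdot)+\kappa\delta_y$. The *effective budget* is $\kappa\epsilon_\pi$.

If the dynamics and the victim are deterministic, then $\kappa=1$. One example is the *steering game* of a kernel $P$. In it, the victim has one action, $\alpha$ chooses the next state from $N(x)$, and $\hat\pi_\alpha=P$.

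## 4 Irreversibility as a defense

**Definition 4.1 (Irreversibility).** Benign play has *irreversibility at most* $\Lambda\in[1,\infty)$ if $w(x,y)\le\Lambda w(y,x)$ for all $x,y$.

**Intuition.** The case $\Lambda=1$ is detailed balance. Larger $\Lambda$ permits a steady current through the state space. An attacker who cannot reverse the current can slow the passage through a failure state, but cannot hold the system there.

**Proposition 4.2 (A strong current bounds amplification).** *Let $\mathcal S=\mathbb Z_n$, $n\ge3$, with $\rho$ uniform. Suppose $Q$ moves from each $i$ to $i+1$ with probability at least $a>1/2$, and otherwise to $i-1$. Then $d\le\rho/(2a-1)$ for every $\gamma$.*

*In particular, take the steering game of the ring walk with clockwise probability $\Lambda/(1+\Lambda)$. If $\Lambda(1-2\epsilon)>1$, every attack with budget $\epsilon$ satisfies*
$$d(\ell)\le\frac{1+\Lambda}{\Lambda(1-2\epsilon)-1}\,\rho(\ell).$$

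**Example 4.3 (The victim chooses the current).** A token lies on $\mathbb Z_n$, and a fair coin decides which agent moves it by one step. The benign $\alpha$ picks a uniform direction. The victim moves clockwise with probability $v\in[1/2,1]$. All these victims have the same uniform benign state distribution.

The benign clockwise probability is $\varphi=v/2+1/4$, and $\alpha$'s action can change it by up to $1/4$. Hence $\Lambda=\varphi/(1-\varphi)$ and $\kappa=1/(4\varphi)$.

- If $v>(1+\epsilon_\pi)/2$, Proposition 4.2 with $a=\varphi-\epsilon_\pi/4$ bounds the amplification by $2/(2v-1-\epsilon_\pi)$.
- If $v<(1+\epsilon_\pi)/2$, then $\Lambda(1-2\kappa\epsilon_\pi)<1$. At long horizons, Theorem 5.2 below amplifies any single state by a power of $n$.

The next section shows that a current below this threshold fails in every game.

## 5 Theoretical analysis

For $a>1$ and $\theta\in(0,1)$, let
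$$\sigma_\theta(a)=\max_{r>1}\frac{r^{1-\theta}-a}{r-1}.$$

**Definition 5.1 (Amplification exponent).** If $0<\Lambda(1-2\epsilon)<1$, let $\theta(\epsilon,\Lambda)$ be the unique $\theta\in(0,1)$ with
$$\sigma_\theta\!\left(\frac{\Lambda+\epsilon}{1-\epsilon}\right)+\Lambda\,\sigma_\theta\!\left(\frac{\Lambda^{-1}+\epsilon}{1-\epsilon}\right)=\frac{(1+\Lambda)\epsilon}{1-\epsilon}. \tag{2}$$
Set $\theta=0$ if $\epsilon\ge1/2$, and $\theta=1$ if $\Lambda(1-2\epsilon)>1$.

Lemma A.1 shows that the root exists and is at most $1-\epsilon/(1-\epsilon)$. The exponent therefore jumps by at least $\epsilon/(1-\epsilon)$ at the threshold.

**Theorem 5.2 (Stealthy amplification).** *Let $\epsilon\in(0,1]$, $\Lambda(1-2\epsilon)<1$ and $\theta(\epsilon,\Lambda)<\vartheta<1$. There is $c=c(\epsilon,\Lambda,\vartheta)>0$ with the following property. Take any game and victim with irreversibility at most $\Lambda$ and effective budget at least $\epsilon$. Let $\eta\in(0,1]$, and suppose*
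$$\tau\le\frac{c\,\Phi}{1+\log(1/\eta)}. \tag{3}$$
*Then for every loss $\ell\ge0$, some $\eta$-stealthy attack achieves*
$$d(\ell)\ge c\,\eta^{1-\vartheta}\|\ell\|_{1/\vartheta}. \tag{4}$$
*For a failure set with $\rho(F)=p$, this reads $d(F)\ge c\,p^{\vartheta}\eta^{1-\vartheta}$.*

**Theorem 5.3 (The exponent is optimal).** *Let $0<\Lambda(1-2\epsilon)<1$ and $0<\vartheta<\theta(\epsilon,\Lambda)$. There is $C=C(\epsilon,\Lambda,\vartheta)$ with the following property. For all $0<p\le\eta\le1$, there is a steering game with irreversibility at most $\Lambda$ and a set $F$ with $p/C\le\rho(F)\le p$. In this game, for all $\gamma$ close enough to $1$, every $\eta$-stealthy attack with budget $\epsilon$ has*
$$d(F)\le C\,p^{\vartheta}\eta^{1-\vartheta}.$$

The other two phases are also exact. For $\epsilon\ge1/2$, stealth alone gives $d(F)\le p+\eta$, which matches Theorem 5.2 with $\theta=0$. For $\Lambda(1-2\epsilon)>1$, doing nothing achieves $p$, which matches Proposition 4.2.

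**Corollary 5.4.** *In the setting of Theorem 5.2:*

*(a) A single $\eta$-stealthy attack has $d(x)\ge c(\eta/p)^{1-\vartheta}\rho(x)$ at every $x\in F$.*

*(b) Without condition (3), some attack has an irreducible chain whose stationary distribution, in place of $d$, satisfies Definition 3.1 and (4).*

**Implications.** The table gives rounded values of $\theta$.

| $\epsilon$ | critical $\Lambda$ | at $\Lambda=1$ | just below critical | above critical |
|---|---|---|---|---|
| 0.1 | 1.25 | 0.68 | 0.81 | 1 |
| 0.2 | 1.67 | 0.44 | 0.63 | 1 |
| 0.3 | 2.50 | 0.24 | 0.44 | 1 |

Below the threshold, taking $\eta=\sqrt p$ makes the distribution shift vanish as $p\to0$ while the amplification diverges. A snapshot detector keeps the amplification bounded only if its tolerance is $O(p)$.

Theorem 5.2 applies to any stationary victim that meets its hypotheses, including the output of adversarial training. Unless training moves $\Lambda$ or $\kappa$ to the threshold, small long-run loss under attack requires a small *higher moment* of the benign loss. Some games leave no freedom in $\Lambda$. If the transition graph is a tree, as in a pushing contest on a line, every irreducible benign chain has $\Lambda=1$. All proofs are in Appendix A.

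## 6 Related work

**Partial control and stealth in RL.** The attack model and the use of state distributions to measure stealth are due to Liu et al. (2024), who extend the action-robust model of Tessler et al. (2019). Russo and Proutiere (2021) optimize attacks against sequential detectors. A recent preprint (arXiv:2612.48345) proves a square-root law under a KL constraint on covert control. Our question concerns snapshots and the relative increase of rare losses.

**Biased random walks.** The steering game of a simple random walk is the $\epsilon$-biased walk of Azar et al. (1996). They raise a stationary probability from $p$ to $p^{1-\Omega(\epsilon)}$ on bounded-degree regular graphs. The closest result to ours is by Haslegrave et al. (2022), who reach $p^{1-\epsilon}/(16t_{\rm mix})$ on any connected undirected graph and conjecture $p^{1-\epsilon+o(1)}$. For fixed $\epsilon$, that statement follows from Corollary 5.4(b) with $\Lambda=\eta=1$. We claim no priority for this special case. Our contribution is the threshold, the exact exponent for irreversible dynamics, and the dependence on stealth and discounting. Olesker-Taylor et al. (2024) and Bukh and Dubroff (2026) use steering to speed up walks on graphs. Zuckerman (2026) bounds the effect of such adversaries on reversible chains.

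**Techniques.** Comparing a mixture of a maximum and an average with a power is an idea used by Haslegrave et al. (2022). They apply it to probabilities on a tree of trajectories. We apply powers to increments of a value function and sum against a circulation. We also use duality for constrained MDPs (Altman, 1999). Lemma A.3 adapts the standard co-area argument for conductance (Lawler and Sokal, 1988).

## 7 Discussion and limitations

We determined how budget, stealth and irreversibility govern the amplification of rare failures. The critical curve $\Lambda(1-2\epsilon)=1$ and subpolynomial factors remain undetermined. Both $\Lambda$ and $\kappa$ are worst-case quantities over states, and large $\Lambda$ does not by itself make a victim safe. Theorem 5.3 needs a horizon that depends on the constructed game. Finally, a detector that watches a long trajectory can notice attacks that Definition 3.1 allows.

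## Appendix A: Full proofs

A *circulation* is a nonnegative weighting of arcs whose inflow equals its outflow at every vertex.

We use von Neumann's minimax theorem and two facts about finite discounted MDPs (Puterman, 1994, §§6.2 and 6.9). First, the optimal value satisfies the Bellman equation. Second, the normalized state–action occupancy measures form a polytope, each point of which comes from a stationary policy.

### A.1 Proof of Proposition 4.2

Let $J(i)=d(i)Q(i,i+1)-d(i+1)Q(i+1,i)$. Equation (1) gives
$$\gamma\big(J(i)-J(i-1)\big)=(1-\gamma)\big(1/n-d(i)\big).$$
At a maximizer of $J$ the left side is nonnegative, so $J(i)\le d(i)\le1/n$. Hence $J\le1/n$ everywhere. At a maximizer of $d$,
$$1/n\ge J(i)\ge a\,d(i)-(1-a)d(i+1)\ge(2a-1)d(i).$$
For the second claim, take $a=(1-\epsilon)\Lambda/(1+\Lambda)$. ∎

### A.2 Three lemmas

Write $a_1=(\Lambda+\epsilon)/(1-\epsilon)$ and $a_2=(\Lambda^{-1}+\epsilon)/(1-\epsilon)$. Then $a_1\ge a_2$, and $a_2>1$ exactly when $\Lambda(1-2\epsilon)<1$.

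**Lemma A.1.** *On the region $0<\Lambda(1-2\epsilon)<1$, equation (2) has a unique root. It is continuous in $\epsilon$ and at most $1-\epsilon/(1-\epsilon)$. Moreover, for all $a>1$, $\theta\in(0,1)$, $q=1/\theta$ and $s,t\ge0$,*
$$s\,t^{q-1}\le a\,s^q+\sigma_\theta(a)(t^q-s^q). \tag{5}$$

*Proof.* The quotient defining $\sigma_\theta(a)$ tends to $-\infty$ as $r\downarrow1$. It is positive for large $r$ and tends to $0$ as $r\to\infty$. These statements hold locally uniformly in $(a,\theta)$. So the maximum is attained, positive, jointly continuous, and strictly decreasing in $\theta$.

Concavity of $r^{1-\theta}$ gives $\sigma_\theta(a)\le1-\theta$. Fixing a large $r$ shows that $\sigma_\theta(a)\to1$ as $\theta\to0$. Thus the left side of (2) decreases strictly and continuously from $1+\Lambda$ to $0$, and is at most $(1+\Lambda)(1-\theta)$. Since $0<\epsilon<1/2$, the claims about the root follow.

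The convex function $a+\sigma_\theta(a)(r-1)-r^{1-\theta}$ has a local minimum of value zero in $(1,\infty)$. It is therefore nonnegative on $[0,\infty)$. Substitute $r=(t/s)^q$ and multiply by $s^q$ to get (5). The case $s=0$ follows by continuity. ∎

The next lemma is the only place where the attack analysis uses irreversibility.

**Lemma A.2 (Flux inequality).** *Let $0<\Lambda(1-2\epsilon)<1$ and $q=1/\theta(\epsilon,\Lambda)$, and let $P$ have irreversibility at most $\Lambda$. Suppose $z\ge0$, $Y(x,y)=-Y(y,x)$, and $Y(x,y)\le z(x)$ for $y\in N(x)$. With $\bar Y(x)=\sum_yP(x,y)Y(x,y)$,*
$$\rho\Big(z^{q-1}\big[(1-\epsilon)\bar Y+\epsilon z\big]\Big)\ge0.$$

*Proof.* Set $j=(\Lambda w-w^\top)/(\Lambda^2-1)$ if $\Lambda>1$, and $j=w/2$ if $\Lambda=1$. Then $j$ is a circulation and $w=\Lambda j+j^\top$. The quantity to be bounded equals $\sum_{x,y}j(x,y)T(x,y)$, where
$$T=\Lambda s^{q-1}\big[(1-\epsilon)Y+\epsilon s\big]+t^{q-1}\big[-(1-\epsilon)Y+\epsilon t\big]$$
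with $s=z(x)$, $t=z(y)$ and $Y=Y(x,y)$.

The support of $w$ is symmetric, so $-t\le Y\le s$ whenever $j(x,y)>0$. Put $\sigma_i=\sigma_\theta(a_i)$. At $Y=s$, inequality (5) with $a_1$ gives
$$T=\Lambda s^q+\epsilon t^q-(1-\epsilon)st^{q-1}\ \ge\ \big[\epsilon-(1-\epsilon)\sigma_1\big](t^q-s^q).$$
At $Y=-t$, inequality (5) with $a_2$, and with $s,t$ exchanged, gives
$$T=\Lambda\epsilon s^q+t^q-\Lambda(1-\epsilon)ts^{q-1}\ \ge\ \Lambda\big[(1-\epsilon)\sigma_2-\epsilon\big](t^q-s^q).$$
Equation (2) says that the two coefficients are the same number $\beta$. As $T$ is affine in $Y$, we get $T\ge\beta(z(y)^q-z(x)^q)$ on the whole interval. This lower bound sums to zero against the circulation $j$. ∎

**Lemma A.3 (Concentration).** *Let $q>1$, $t>0$ and $m:\mathcal S\to[0,\infty)$. Suppose $u(y)-u(x)\le t+m(x)$ for $y\in N(x)$, and $\rho(u>u_0)\le1/2$. Then for all $L\ge0$,*
$$\|(u-u_0-L)_+\|_q\le\frac q\Phi\Big(\|m\|_q+t\,e^{-\Phi L/(qt)}\Big).$$

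*Proof.* For $v\ge u_0$, put $h=(u-v)_+$ and $n(v)=\|h\|_q$. We may assume $n>0$ on $[u_0,u_0+L]$.

Each set $A=\{h^q>a\}$ with $a\ge0$ has mass at most $1/2$. By stationarity, $w(A^c,A)=w(A,A^c)\ge\Phi\rho(A)$. Integrate over $a$ and apply Hölder's inequality, noting that both marginals of $w$ are $\rho$:
$$\begin{aligned}\Phi n^q&\le\sum_{x,y}w(x,y)\big(h(y)^q-h(x)^q\big)_+\\&\le q\sum_{x,y}w(x,y)h(y)^{q-1}(t+m(x))\\&\le qt\,\rho(h^{q-1})+q\,n^{q-1}\|m\|_q.\end{aligned}$$
Also $-n'=\rho(h^{q-1})/n^{q-1}\le1$. Hence $\tilde n=n-q\|m\|_q/\Phi$ satisfies $\tilde n(u_0)\le qt/\Phi$ and $\tilde n'\le-\Phi\tilde n/(qt)$. Grönwall's inequality finishes the proof. ∎

### A.3 Proof of Theorem 5.2

An attacker can imitate a smaller effective budget by mixing its actions with $\hat\pi_\alpha$. By Lemma A.1, $\theta(\epsilon,\Lambda)\to0$ as $\epsilon\uparrow1/2$, so we may assume $\epsilon<1/2$. By continuity, choose $\epsilon_0<\epsilon$ with $\Lambda(1-2\epsilon_0)<1$ and $\theta(\epsilon_0,\Lambda)\le\vartheta$. Set
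$$q=\frac1{\theta(\epsilon_0,\Lambda)},\qquad\delta=\frac{\epsilon-\epsilon_0}{1-\epsilon_0},\qquad t=6+\frac1\epsilon,\qquad A=t+6.$$

**Step 1: Dualizing stealth.** Consider an auxiliary MDP with two kinds of actions at $x$. *Idle* has kernel $P(x,\cdot)$. *Push to $y\in N(x)$* has kernel $(1-\epsilon)P(x,\cdot)+\epsilon\delta_y$.

By Definition 3.2, each stationary policy of this MDP is implemented by an attack that plays $\hat\pi_\alpha$ when idle. For an occupancy measure $\mu$ with state marginal $d_\mu$, define
$$\operatorname{cost}(\mu)=D_{\rm TV}(d_\mu,\rho)+\mu(\text{push}).$$
The attack is $\eta$-stealthy whenever $\operatorname{cost}(\mu)\le\eta$.

Let $W=\max\{d_\mu(\ell):\operatorname{cost}(\mu)\le\eta\}$. We may assume $\ell\ne0$, so that $W\ge\rho(\ell)>0$. Rescale $\ell$ so that $W=\eta$. Then $\rho(\ell)\le\eta$, and it suffices to prove
$$\rho(\ell^{1/\vartheta})\le C'\eta \tag{6}$$
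for a constant $C'=C'(\epsilon,\Lambda,\vartheta)$.

Mixing $\mu$ with the idle occupancy measure scales its cost linearly. If $\operatorname{cost}(\mu)>\eta$, the mixture with weight $\eta/\operatorname{cost}(\mu)$ on $\mu$ is feasible, which gives $d_\mu(\ell)\le\operatorname{cost}(\mu)$. So $d_\mu(\ell)-\operatorname{cost}(\mu)\le\eta$ for every $\mu$.

Now $D_{\rm TV}(d_\mu,\rho)=\max_{f\in[0,1]^{\mathcal S}}(d_\mu(f)-\rho(f))$. The minimax theorem therefore gives one $f\in[0,1]^{\mathcal S}$ with
$$d_\mu(\ell-f)-\mu(\text{push})+\rho(f)\le\eta\qquad\text{for all }\mu.$$
Let $V$ be the optimal value for the reward $\ell-f-\mathbf 1\{\text{push}\}$, and put $g=(1-\gamma)V$. Then
$$\rho(g)+\rho(f)\le\eta,\qquad g\ge-1, \tag{7}$$
where the second inequality comes from idling forever.

**Step 2: Bellman inequalities.** Put
$$u=\gamma V,\qquad X(x,y)=u(y)-u(x),\qquad\bar X=Pu-u,\qquad M(x)=\max_{y\in N(x)}X(x,y).$$
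With $b=g+f-\ell$, the Bellman equation gives
$$\bar X\le b,\qquad(1-\epsilon)\bar X+\epsilon M\le b+1. \tag{8}$$
Let $\Delta=b-\bar X\ge0$. Stationarity gives $\rho(\bar X)=0$, so $\rho(\Delta)\le\eta$ by (7).

Let $k=(g-4)_+$, so that $b\le5+k-\ell$. Substituting $\bar X=b-\Delta$ in (8) gives
$$M\le b+(1+\Delta)/\epsilon\le t-1+k+\Delta/\epsilon.$$
Define $m=(M-t)_+$, $z=m+(\ell-1)_+$ and $E=\{z>0\}$. At each point of $E$ we have $k>1/2$, or $\Delta>\epsilon/2$, or $\ell>1$. Markov's inequality gives
$$\rho(E)\le2^q\|k\|_q^q+3\eta/\epsilon. \tag{9}$$

**Step 3: Applying the flux inequality.** Let $Y=\operatorname{sign}(X)(|X|-t)_+$. It is antisymmetric, and for $y\in N(x)$ it satisfies $Y(x,y)\le m(x)\le z(x)$. Also $Y\le X+t$.

Where $m>0$, the second inequality in (8) gives
$$(1-\epsilon)\bar Y+\epsilon m\le b+1+t\le A+k-\ell.$$
Where $m=0$, the first gives
$$(1-\epsilon)\bar Y\le(1-\epsilon)(b+t)\le A+k-\ell/2.$$
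Since $\epsilon(\ell-1)_+\le\ell/2$, we obtain $(1-\epsilon)\bar Y+\epsilon z\le A+k$ everywhere.

Apply Lemma A.2 with budget $\epsilon_0$ and multiply by $(1-\epsilon)/(1-\epsilon_0)$. This gives
$$0\le\rho\Big(z^{q-1}\big[(1-\epsilon)\bar Y+(\epsilon-\delta)z\big]\Big)\le\rho\big(z^{q-1}(A\mathbf 1_E+k)\big)-\delta\|z\|_q^q.$$
By Hölder's inequality and (9),
$$\delta\|z\|_q\le(2A+1)\|k\|_q+A(3\eta/\epsilon)^{1/q}. \tag{10}$$

**Step 4: Controlling the discount.** By (7), $g+1$ is nonnegative with mean at most $2$. Hence $\rho(g>3)\le1/2$. Since $g=\tau u$, we can apply Lemma A.3 with $u_0=3/\tau$ and $L=1/\tau$. Writing $\omega=\tau/\Phi$, it gives
$$\|k\|_q\le q\omega\big(\|z\|_q+t\,e^{-1/(qt\omega)}\big).$$
Take $c\le\min\{1/t,\ \delta/(2q(2A+1))\}$. Condition (3) then implies $e^{-1/(qt\omega)}\le\eta^{1/q}$ and $(2A+1)q\omega\le\delta/2$. Substituting in (10),
$$\|z\|_q\le C_1\eta^{1/q},\qquad C_1=t+\frac{2A}{\delta}(3/\epsilon)^{1/q}.$$

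Finally, $1<1/\vartheta\le q$. So $\ell^{1/\vartheta}\le2^q\ell$ where $\ell\le2$, and $\ell^{1/\vartheta}\le(2z)^q$ where $\ell>2$. This proves (6) with $C'=2^q(1+C_1^q)$. Requiring also $c\le(C')^{-\vartheta}$ gives (4). ∎

### A.4 Proof of Corollary 5.4

(a) Hölder's inequality gives $\rho(\ell\mathbf 1_F)\le p^{1-\vartheta}\|\ell\|_{1/\vartheta}$. By §A.3, every $\ell\ge0$ therefore satisfies
$$\max_{\operatorname{cost}(\mu)\le\eta}\Big[d_\mu(\ell)-c(\eta/p)^{1-\vartheta}\rho(\ell\mathbf 1_F)\Big]\ge0.$$
The feasible set is compact and convex. The minimax theorem, with $\ell$ in the probability simplex, gives one $\mu$ that works for all $\ell$. Take $\ell$ to be the indicator of each $x\in F$.

(b) Let $\gamma\to1$ and pass to a subsequence along which the attacks of §A.3 and their visitations converge. Their kernels dominate $P/2$, so the limiting kernel is irreducible. By (1), the limiting visitation is its stationary distribution. All the inequalities pass to the limit. ∎

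### A.5 Proof of Theorem 5.3

For a function $u$ on the states, define its *attacked drift*
$$\mathcal Bu(x)=(1-\epsilon)(Pu-u)(x)+\epsilon\max_{y\in N(x)}\big(u(y)-u(x)\big).$$
Every attack in a steering game has $Qu-u\le\mathcal Bu$. We build a chain and a height function $u$ for which $\mathcal Bu$ is bounded above everywhere and very negative on $F$.

The chain comes from a circulation whose arcs carry integer *rises*. An arc with weight $J$ and rise $Y$ creates two *moves*: a forward move with weight $\Lambda J$ and rise $Y$, and a backward move with weight $J$ and rise $-Y$. The chain picks a move with probability proportional to its weight.

The moves also form a circulation. So $\rho(x)$ is proportional to the weight leaving $x$, and the irreversibility is at most $\Lambda$. Adding edges of equal weight in both directions preserves both facts.

**Step 1: Two ratios.** Since $\vartheta<\theta(\epsilon,\Lambda)$, the left side of (2) at $\vartheta$ exceeds the right side. Rearranging, there are $r_1,r_2>1$ with
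$$\frac{\Lambda+\epsilon r_1-(1-\epsilon)r_1^{1-\vartheta}}{r_1-1}+\frac{1+\Lambda\epsilon r_2-\Lambda(1-\epsilon)r_2^{1-\vartheta}}{r_2-1}<0. \tag{11}$$
After a small perturbation, $r_1=r^{n_1}$ and $r_2=r^{n_2}$ for some $r>1$ and positive integers $n_1,n_2$. Put $L=\max(n_1,n_2)$ and $z_i=\lceil Zr^{\vartheta i}\rceil$, where $Z$ is a large integer.

**Step 2: A graph of levels.** For each integer $i$, introduce

- an up arc $i\to i+n_1$ with weight $r^{-i}/(r_1-1)$ and rise $z_i$;
- a down arc $i+n_2\to i$ with weight $r^{-i}/(r_2-1)$ and rise $-z_i$.

The two families correspond to the two endpoint cases in Lemma A.2.

Fix $n>L$. Keep the arcs whose lower end is below $n$ and whose upper end is above $0$. Merge all levels $\le0$ into level $0$, and all levels $\ge n$ into level $n$. Each family carries total weight $r^{-i}/(r-1)$ across the cut between $i$ and $i+1$. The result is therefore a circulation.

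A level $0<i<n$ has four moves, and its largest rise is $z_i$. Sum $(1-\epsilon)\cdot\text{rise}+\epsilon z_i$ over these moves with their weights, and divide by $r^{-i}z_i$. The result is
$$\frac{\Lambda+r_1\big(\epsilon-(1-\epsilon)z_{i-n_1}/z_i\big)}{r_1-1}+\frac{1+\Lambda r_2\big(\epsilon-(1-\epsilon)z_{i-n_2}/z_i\big)}{r_2-1}.$$
As $Z\to\infty$, this tends to the left side of (11), uniformly in $i\ge1$. Fix $Z$, independently of $n$, so that it is negative.

At level $0$ all rises are at most $Z$. At level $n$ all rises are at most $-Zr^{\vartheta(n-L)}$.

Let $\Theta=\sum JY$, summed over the arcs. It is bounded independently of $n$, because $\vartheta<1$ makes $\sum_{i>-L}r^{-i}z_i$ finite. Add two loops at level $0$: one with rise $+1$ and weight $1+\max(-\Theta,0)$, and one with rise $-1$ and weight $1+\max(\Theta,0)$.

Now $\sum JY=0$. The total weight lies between two positive constants independent of $n$. The weight leaving level $n$ is $(1+\Lambda)r^{1-n}/(r-1)$.

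**Step 3: Turning rises into height differences.** The rises need not sum to zero around cycles, so we pass to a covering graph. Its vertices are the pairs $(i,h)$ with $h\in\mathbb Z$. Each arc $i\to i'$ with rise $Y$ gives arcs $(i,h)\to(i',h+Y)$ of the same weight. This is a circulation, and its net flow across each height cut is $\sum JY=0$.

Take a large integer $H$. Merge all vertices with $h\le0$ into a vertex $\bot$, and all with $h>H$ into a vertex $\top$, deleting arcs inside the merged sets. Zero net flow makes $\bot$ and $\top$ balanced.

The graph is connected. Indeed, moves to lower levels lead from any $(i,h)$ to level $0$ or to $\bot$, and the lifted loops join $\bot,(0,1),\dots,(0,H),\top$.

Set $u(i,h)=h$, $u(\bot)=0$ and $u(\top)=H+1$. Call $\bot$, $\top$ and their neighbors *exceptional*. Their number and total weight are bounded independently of $H$. Every move changes $u$ by at most $B=z_n$ in absolute value. At a nonexceptional vertex, the changes of $u$ are exactly the rises of Step 2.

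**Step 4: Repairing the exceptional vertices.** Fix $\lambda\in(\epsilon/(1-\epsilon),1)$, put $K=1/((1-\epsilon)\lambda-\epsilon)$, and choose $k_0\ge1$ with $\lambda^{k_0}B\le1$.

To each exceptional vertex $x_0$, with outgoing weight $W_0$, attach a new path $x_0,x_1,\dots,x_{k_0}$. Give the edge $\{x_{k-1},x_k\}$ weight $K^kW_0$ in both directions, and set $u(x_k)=u(x_{k-1})-\lambda^kB$.

For $k<k_0$, no move from $x_k$ raises $u$ by more than $\lambda^kB$. So $\mathcal Bu(x_k)$, multiplied by the weight leaving $x_k$, is at most
$$K^kW_0\lambda^kB\,\big[1+K(\epsilon-(1-\epsilon)\lambda)\big]=0.$$
At the end of the path, $\mathcal Bu(x_{k_0})\le1$. The total added weight is bounded independently of $H$.

**Step 5: Imposing stealth.** Join a new vertex $o$ to a nonexceptional vertex of level $0$ by an edge of weight $1$ in both directions. Give $o$ the height of that vertex. Add a self-loop at $o$ whose weight makes $\rho(\mathcal S\setminus\{o\})=\eta/2$.

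Let $F$ be the set of nonexceptional vertices of level $n$. We have shown that
$$\mathcal Bu(o)=0,\qquad\mathcal Bu\le Z\ \text{ on }\mathcal S,\qquad\mathcal Bu\le-Zr^{\vartheta(n-L)}\ \text{ on }F. \tag{12}$$

As $H\to\infty$, the share of $F$ in the weight of $\mathcal S\setminus\{o\}$ tends to the share of level $n$ in Step 2. For large $H$, therefore,
$$c_1\eta r^{-n}\le\rho(F)\le c_2\eta r^{-n},$$
where $c_1,c_2>0$ depend only on $(\epsilon,\Lambda,\vartheta)$. Let $n$ be the least integer above $L$ with $c_2\eta r^{-n}\le p$. Since $p\le\eta$, minimality gives $\rho(F)\ge p/C$.

Finally, take $\gamma$ so close to $1$ that $\tau(\max u-\min u)\le1$. For any attack with $D_{\rm TV}(d,\rho)\le\eta$, equation (1) gives
$$d(\mathcal Bu)\ge d(Qu-u)=\tau\big(d(u)-\rho(u)\big)\ge-\eta.$$
Such an attack also has $d(\mathcal S\setminus\{o\})\le3\eta/2$. Combining these with (12),
$$Zr^{\vartheta(n-L)}d(F)\le\tfrac32Z\eta+\eta.$$
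Hence $d(F)\le\tfrac52r^{\vartheta L}\eta\,r^{-\vartheta n}\le C\eta(p/\eta)^\vartheta$. ∎
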